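# Single-Item NFT Auctions with Too Little Collateral

Claude

*Autonomous unpublished manuscript*

## Abstract

A commit–reveal second-price auction deters fake bids by taking a deposit $L$ with every commitment and removing the deposits of those left unopened. Earlier work asks how large $L$ must be for the seller to stay honest. We ask what happens when $L$ is smaller and the bidders know it.

We consider one auction, without fees or a reserve, in which the seller must sell to one of $n\ge2$ bidders. Values are i.i.d., with a density locally bounded away from zero and a finite moment of order above one. We study symmetric equilibria with monotone bids that do not exceed values.

Such an equilibrium exists for every $L>0$, and all of them are efficient. The seller bears the whole cost of her fake bids, but always earns at least the expected *third-highest* value. This floor is sharp: she can lose almost all of the second-price revenue, even when the deposit far exceeds the expected price. As $L\to0$, bids approach first-price bids and her loss is $(\kappa+o(1))\sqrt L$ for an explicit $\kappa>0$. Finally, if forfeited deposits go to the winner and overbidding is allowed, then every $L>0$ admits an efficient equilibrium with exactly the second-price revenue.

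## 1 Introduction

The seller of a non-fungible token (NFT) can bid in her own auction under any number of pseudonyms. Sealing the bids does not stop her from raising the price. She can commit to a *ladder* of fake bids, wait for the real bids to be opened, and then open only the rungs below the highest one.

Milionis, Hirsch, Arditi and Garimidi [1] counter this attack by removing a deposit $L$ for each unopened commitment. They identify the deposit at which no ladder is profitable against truthful bidders, and they observe informally that unchecked fake bids would produce a first-price auction. The required deposit depends on the value distribution, which the contract's author may not know. It can also be as large as the highest possible value. It is therefore natural to study the deposits between these two extremes:

1. Does an equilibrium exist when the deposit is too small, and is it efficient?
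2. How much can the seller's fake bids cost, and who pays?
3. Does the auction really become first-price as the deposit vanishes, and how fast does the loss disappear?
4. Can the contract avoid the loss without knowing the distribution?

We use the setting of [1, Section 4.1], but let the bidders respond to the seller.

**Definition 1 (Collateral game).** There are $n\ge2$ bidders with private values drawn independently from a distribution $D$. All participants are risk neutral and know $n$, $D$ and $L$.

- Each bidder commits to one bid. Simultaneously, the seller commits to a finite set $S\subset\mathbb R_{\ge0}$ of fake bids.
- The real bids are opened. The seller opens every fake bid that is at most the highest real bid, and forfeits $L$ for each of the others. Forfeits are removed from all participants.
- The highest real bidder wins and pays the highest other opened bid. Real bids win ties against fake ones, and ties among real bids are broken uniformly.

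Existence is not obvious. Against a fixed ladder, bidders want to bid just below its rungs, and the seller then wants to move the rungs. Theorem 1 shows that an equilibrium nevertheless exists, with a random ladder.

Theorem 2 bounds the seller's loss by the expected gap between the second- and third-highest values, and shows that the bound is sharp. Theorem 3 finds the loss asymptotically for small deposits. The loss vanishes for large $L$ and as $L\to0$, but it is positive in between, so raising an insufficient deposit can hurt the seller. Theorem 4 answers the last question by paying the forfeits to the winner.

The proofs rest on three ideas:

1. We describe a fake bid by the quantile of the bidder it imitates. The seller then chooses a lower Riemann sum and pays for each node, while the bidders' incentives reduce to one linear identity.
2. We solve this identity on a grid without requiring bids to be monotone. At a fixed point, the *seller's* optimality forces the bid function to be increasing and locally Lipschitz.
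3. For small $L$, the bid function could oscillate on the same scale as the gaps between rungs, so its limit does not determine the seller's loss. A variance identity for the random ladder supplies the missing estimate.

We ignore gas costs, and we do not model the fee function or the repeated auctions of [1]. As in [1, Section 4.1], the seller must complete the sale. Proposition 5 relaxes this for small $L$ when the lowest value is positive.

### 1.1 Existing Commit–Reveal Mechanisms

Ferreira and Weinberg [2] fine unopened commitments and pay the fines to the winner. With a suitable fine and the optimal reserve, their auction is credible in the sense of Akbarpour and Li [3] for distributions with monotone hazard rate. Chitra, Ferreira and Kulkarni [4] extend this to $\alpha$-strongly regular distributions, $\alpha>0$, using public broadcast. Essaidi, Ferreira and Weinberg [5] cover general distributions with more rounds.

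Like [1], these papers evaluate the seller's deviations against truthful bidders. To our knowledge, the equilibria below the deterrence threshold have not been studied.

### 1.2 Related Academic Work

Rothkopf and Harstad [6] and Porter and Shoham [7] study bidders who anticipate cheating in a second-price auction. Dianat and Freer [8] give the seller a cost of breaking the rules and obtain bids between first-price and truthful bids. In these models, a cheating seller chooses the price after seeing the bids. Our seller must commit beforehand and pays for each guess that is too high.

Rothkopf [9] studies a mirror image of this problem, in which bidders submit several withdrawable bids. Komo, Kominers and Roughgarden [10] characterize formats in which fake bids are unprofitable.

The closest economic precedent is McAdams and Schwarz [11], who show that with private values the seller bears the cost of bending the rules. Part 2 of Theorem 1 and the revenue formula in Theorem 4 are instances of that principle, and follow from revenue equivalence [12] once an efficient equilibrium is available. Our contributions are its existence, the sharp floor, and the square-root law.

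Passing from finite games to a limit is a standard method, as in Athey [13]. The upper estimate in Lemma 8 uses the classical idea of choosing a point density for a quantizer [14].

## 2 Equilibria and the Loss of Revenue

We make the following assumption throughout.

**Assumption.** $D$ has a density on an interval $[a,\omega)$, where $0\le a<\omega\le\infty$. The density is bounded away from zero on $[a,x]$ for every $x<\omega$, and $D$ has a finite moment of some order $p>1$.

This covers uniform and exponential distributions, and Pareto distributions with finite mean. When the support is an interval, it follows from the condition $\sup(1-F)/f<\infty$ of [1].

We write values as $v(t)$, where the quantile $t$ is uniform on $[0,1)$. By the Assumption, $v$ is strictly increasing, Lipschitz on $[0,b]$ for every $b<1$, and $O((1-t)^{-\gamma})$ with $\gamma=1/p<1$.

Let $t_{(1)}\ge t_{(2)}\ge\cdots$ be the ordered quantiles and let $V_j=v(t_{(j)})$. For $n=2$, put $V_3=v(0)$. Define
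$$
H(t)=nt^{n-1},\qquad
\beta^{\rm FP}(t)=\frac1{H(t)}\int_0^t v\,dH,\qquad
L^*=\sup_{0<t<1}\frac{1-t}{t^n}\int_0^tH\,dv .
$$
Here $\beta^{\rm FP}$, with $\beta^{\rm FP}(0)=v(0)$, is the usual first-price bid function, and $0<L^*<\infty$.

**Definition 2 (Equilibrium).** An equilibrium consists of a nondecreasing bid function $\beta:[0,1)\to\mathbb R_{\ge0}$ with $\beta\le v$, used by all bidders, and a random finite set $S$, such that:

1. for every $t$, the bid $\beta(t)$ is optimal for type $t$ among all nonnegative bids;
2. almost surely, $S$ maximizes the seller's expected payoff among all finite sets.

We write $\Lambda$ for the expected forfeits, and $\mathrm{Rev}$ for the expected price minus $\Lambda$.

**Theorem 1 (Existence and structure).** *For every $L>0$, an equilibrium exists. Every equilibrium has the following properties.*

1. *On $(0,1)$, the function $\beta$ is continuous and strictly increasing, and $\beta^{\rm FP}\le\beta\le v$. All sufficiently high quantiles bid truthfully.*
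2. *The highest value wins, every type has the same expected utility as in an honest second-price auction, and $\mathrm{Rev}=\mathbb E[V_2]-\Lambda$.*
3. *If $L>L^*$, then $\Lambda=0$ and $\beta=v$ on $(0,1)$. If $L<L^*$, then $\Lambda>0$ and the seller randomizes: no fixed amount above $v(0)$ belongs to $S$ with positive probability.*

*Remark.* The threshold $L^*$ is the one in the first corollary of [1, Section 4.1]. Its subsequent evaluation there omits a factor $n$ and uses $\Pr(B_2<x<B_1)$ in place of $\Pr(B_2<x,\ s<B_1)$. For uniform values on $[0,1]$, the threshold is $1$ for every $n$, rather than $1/n$. More competition therefore need not make a small deposit sufficient.

**Theorem 2 (Third-price floor).**

1. *For every $L>0$, every equilibrium has $\mathrm{Rev}\ge\mathbb E[V_3]$. Equivalently, $\Lambda\le\mathbb E[V_2-V_3]$.*
2. *For every $n\ge2$ and $\varepsilon>0$, there are a bounded distribution satisfying the Assumption and a deposit $L\ge\mathbb E[V_2]/\varepsilon$ for which every equilibrium has $\mathrm{Rev}\le\varepsilon\,\mathbb E[V_2]$. In particular, the bound on $\Lambda$ cannot be improved by any constant factor.*

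Under the condition $(1-F)/f\le A$ of [1], we have $v'(t)\le A/(1-t)$, so
$$
\Lambda\le\mathbb E[V_2-V_3]=\binom n2\int_0^1t^{n-2}(1-t)^2\,dv(t)\le \frac A2 .
$$
Under that condition, $\mathrm{Rev}/\mathbb E[V_2]\to1$ as $n\to\infty$, *uniformly in $L$*. Indeed, either $\mathbb E[V_2]\to\infty$, or the support is bounded and $\mathbb E[V_3]\to\omega$.

**Theorem 3 (Square-root law).** *Fix $n$ and $D$, and put*
$$
\varphi(t)=H'(t)\bigl(v(t)-\beta^{\rm FP}(t)\bigr),\qquad
\kappa=\int_0^1\sqrt{t^n\varphi(t)/2}\;dt\in(0,\infty).
$$
*For any choice of equilibria as $L\to0$, the bid functions converge to $\beta^{\rm FP}$ uniformly on compact subsets of $(0,1)$, and*
$$
\mathrm{Rev}=\mathbb E[V_2]-(\kappa+o(1))\sqrt L,\qquad
\mathbb E[\text{winning bid}]=\mathbb E[V_2]+(\kappa+o(1))\sqrt L .
$$

For uniform values on $[0,1]$, the constant is $\kappa=\sqrt{2(n-1)}/(2n+1)$.

## 3 Relaxation of the Rules

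We first change where the forfeits go, adopting the rule of [2]. A winner now receives a rebate, so we drop the requirement $\beta\le v$ from Definition 2. Bids remain binding.

**Theorem 4 (Paying the winner).** *Suppose forfeits are paid to the winner. For every $L>0$, there is an equilibrium with a continuous, strictly increasing bid function in which the seller's expected revenue, net of forfeits, is exactly $\mathbb E[V_2]$.*

The contract needs no knowledge of $D$ or $n$ for this guarantee, although the equilibrium need not be truthful. Against truthful bidders, removal and rebate give the seller identical payoffs. They differ only once the bidders respond.

Next we return to removal, and relax the obligation to sell.

**Proposition 5 (Keeping the NFT).** *Suppose $v(0)>0$. Let the seller have the additional option, after seeing the real bids, of opening a winning fake bid along with all her others and keeping the NFT for a payoff of zero. For all sufficiently small $L$, every equilibrium of the collateral game remains an equilibrium.*

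## 4 Equilibrium Analysis

This section develops the common tools and derives Theorems 3 and 4. Theorems 1 and 2 and Proposition 5 are proved in Appendices B, C and F.

### 4.1 Ladders of Fake Bids

Let $\beta$ be continuous, strictly increasing and integrable on $[0,1)$. Fake bids at or below $\beta(0)$ have no effect, and those at or above $\sup\beta$ only lose money. We may therefore write $S=\beta(T)$ for a finite set $T\subset(0,1)$, called a *ladder*.

Let $\lfloor t\rfloor_T$ be the highest rung at or below $t$, or $0$ if there is none. Define
$$
\Phi(t)=\int_0^tH\,d\beta=H(t)\beta(t)-\int_0^t\beta\,dH. \tag{1}
$$
For a rung $\tau$, let $\tau^-$ and $\tau^+$ be its neighbors in $T\cup\{0,1\}$, and put $\Delta_\tau=\Phi(\tau)-\Phi(\tau^-)$.

A bid of $\beta(t)$ wins with probability $t^{n-1}$. Its expected payment, multiplied by $n$, is
$$
\int_0^t\beta\bigl(\max\{y,\lfloor t\rfloor_T\}\bigr)\,dH(y)=\int_0^t\beta\,dH+\Phi(\lfloor t\rfloor_T). \tag{2}
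$$
A rung $\tau$ is forfeited with probability $\tau^n$. Integrating (2) over $t$ and subtracting the forfeits gives the seller's payoff:
$$
\Pi(T)=\mathbb E[\beta(t_{(2)})]+G(T)=\mathbb E[\beta(t_{(1)})]-J(T), \tag{3}
$$
where
$$
G(T)=\sum_{\tau\in T}\bigl[(\tau^+-\tau)\Phi(\tau)-L\tau^n\bigr],\qquad
J(T)=\int_0^1\bigl[\Phi(t)-\Phi(\lfloor t\rfloor_T)\bigr]dt+L\sum_{\tau\in T}\tau^n .
$$
Given the other rungs, $\tau$ contributes $(\tau^+-\tau)\Delta_\tau-L\tau^n$ to $G$. Hence every rung of an optimal ladder satisfies
$$
(\tau^+-\tau)\Delta_\tau\ge L\tau^n. \tag{4}
$$

### 4.2 The Bidders' Response

Let $\theta=0$ when forfeits are removed, and $\theta=1$ when they go to the winner. For a random ladder, put
$$
\psi(t)=\mathbb E\,\Phi(\lfloor t\rfloor_T),\qquad N(t)=\mathbb E\,|T\cap(t,1)| .
$$
The function $N$ matters only when $\theta=1$, in which case we take $|T|$ to be bounded.

**Lemma 6.** *The bid $\beta(t)$ is optimal for every type $t$ if and only if*
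$$
\int_0^t\beta\,dH+\psi(t)-\theta LH(t)N(t)=\int_0^tv\,dH\qquad(0\le t<1). \tag{5}
$$

*Proof.* By (2), the left side is $n$ times the expected net payment of the bid $\beta(t)$. Necessity is Myerson's payment identity [12] for the winning probability $t^{n-1}$, with zero payment at $t=0$.

Conversely, under (5), type $y$ obtains $\frac1n\int_0^t(v(y)-v)\,dH$ from the bid $\beta(t)$. This is maximized at $t=y$. A bid below $\beta(0)$ yields zero, and a bid at or above $\sup\beta$ yields the limit of these payoffs as $t\to1$. ∎

**Lemma 7** (Appendix A). *For each $\theta\in\{0,1\}$ and $L>0$, there are a continuous, strictly increasing, integrable $\beta\ge0$ and a random ladder $T$ of bounded size such that (5) holds and $T$ almost surely maximizes $G$. If $\theta=0$, then $\beta\le v$.*

*Proof of Theorem 4.* Lemmas 6 and 7 with $\theta=1$ give an equilibrium. No money is removed, so the seller receives the sum of the bidders' net payments. By (5), its expectation is $\int_0^1\int_0^tv\,dH\,dt=\mathbb E[V_2]$. ∎

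### 4.3 Small Deposits

Let $\theta=0$. Appendix B shows that every equilibrium has the form studied above, once we set $\beta(0)=\beta(0+)$. By (1) and (5), $\psi$ is continuously differentiable, and
$$
\psi'=H'\,(v-\beta),\qquad H\,(\beta-\beta^{\rm FP})=\Phi-\psi\ge0. \tag{6}
$$
The expected gap between the winning bid and the price is
$$
\Gamma=\int_0^1(\Phi-\psi)\,dt=\int_0^1H\,(\beta-\beta^{\rm FP})\,dt=\mathbb E[\beta(t_{(1)})]-\mathbb E[V_2]. \tag{7}
$$
By (3), the seller's optimality means that $\Gamma+\Lambda=\min_TJ(T)$. We bound the sum of $\Gamma$ and $\Lambda$ from above and their product from below. Both lemmas concern any choice of equilibria as $L\to0$.

**Lemma 8** (Appendix D). *We have $\Gamma+\Lambda\le(2\kappa+o(1))\sqrt L$. Moreover, uniformly on $[0,b]$ for each $b<1$,*
$$
\beta\to\beta^{\rm FP},\qquad \Phi(t)\to\int_0^t\varphi,\qquad \psi'\to\varphi .
$$

**Lemma 9** (Appendix E). *We have $\Gamma\Lambda\ge(\kappa^2-o(1))L$.*

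### 4.4 Final Proof of Theorem 3

Lemma 8 gives the convergence of the bids. Together, the two lemmas give
$$
(4\kappa^2-o(1))L\le4\Gamma\Lambda\le(\Gamma+\Lambda)^2\le(4\kappa^2+o(1))L .
$$
Thus $\Gamma+\Lambda=(2\kappa+o(1))\sqrt L$ and $(\Gamma-\Lambda)^2=o(L)$. Both $\Gamma$ and $\Lambda$ are therefore $(\kappa+o(1))\sqrt L$. The stated formulas follow from (7) and part 2 of Theorem 1. ∎

## Appendix A. Proof of Lemma 7

Adding a constant to both $v$ and $\beta$ preserves $G$ and (5). We may therefore assume $v(0)=0$.

**A finite fixed point.** Let $x_i=i/m$ for $0\le i<m$, and write $H_i=H(x_i)$ and $v_i=v(x_i)$. For a distribution $\mu$ on subsets of $\{x_1,\dots,x_{m-1}\}$, put
$$
q_i=\Pr(x_i\in T),\qquad N_i=\mathbb E|T\cap(x_i,1)|,\qquad u_i=v_i+\theta LN_i .
$$
Set $b_0=u_0$ and $\Phi_0=0$. For $i\ge1$, define $b_i$ and $\Phi_i=\Phi(x_i)$ successively by
$$
\begin{aligned}
\Phi_i&=\Phi_{i-1}+H_i(b_i-b_{i-1}),\\
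(H_i-H_{i-1})(u_i-b_i)&=\mathbb E\bigl[\Delta_{x_i}\mathbf 1\{x_i\in T\}\bigr]+\theta LH_{i-1}q_i .
\end{aligned}\tag{8}
$$
After substitution, this is a linear equation in $b_i$ with coefficient $H_i-H_{i-1}+q_iH_i>0$. The solution is therefore unique and continuous in $\mu$. Summing (8) and using $q_i=N_{i-1}-N_i$ gives
$$
\sum_{j=1}^i(H_j-H_{j-1})(v_j-b_j)=\mathbb E\,\Phi(\lfloor x_i\rfloor_T)-\theta LH_iN_i. \tag{9}
$$

The numbers $\Phi_i$ define $G$ on grid ladders. Map $\mu$ to the set of distributions supported on the maximizers of this $G$. This correspondence on a finite-dimensional simplex has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we now fix.

If $q_i=0$, then $b_i=u_i$. If $q_i>0$, then (4) and (8) give $b_i<u_i$. Thus $b_i\le u_i$ for all $i$.

**Lower bounds on increments.** We show by induction that
$$
b_i-b_{i-1}\ge\min\{v_i-v_{i-1},\ L/(nm)\}. \tag{10}
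$$
If $q_i=0$, then $b_i-b_{i-1}\ge u_i-u_{i-1}=v_i-v_{i-1}$.

Otherwise, take an optimal ladder containing $\tau=x_i$. If $\tau^-=x_{i-1}$, then (4) gives $\Phi_i-\Phi_{i-1}\ge Lx_i^n$. If $\tau^-<x_{i-1}$, moving the rung down one step cannot help, so
$$
(\tau^+-x_i)(\Phi_i-\Phi_{i-1})\ge\frac{\Phi_{i-1}-\Phi(\tau^-)}m+L(x_i^n-x_{i-1}^n).
$$
The first term on the right is nonnegative by induction. In both cases $\Phi_i-\Phi_{i-1}\ge Lx_i^{n-1}/m$, which proves (10).

**Separation of rungs.** We now have $0\le b_i-b_0\le u_i-u_0\le v_i$, and hence $0\le\Phi_i\le H_iv_i$. By (4), every rung of an optimal ladder satisfies
$$
n(\tau^+-\tau)\,v(\tau)\ge L\tau .
$$
Since $(1-t)v(t)\to0$ as $t\to1$, all such rungs are at most some $\bar t<1$. Since $v(t)/t$ is bounded on $(0,\bar t\,]$, they also satisfy $\tau^+-\tau\ge\delta$ for some $\delta>0$. Neither constant depends on $m$. In particular, $|T|\le1/\delta$ and $0\le b_0\le L/\delta$.

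**Upper bounds on increments.** Let $m>2/\delta$. If $q_i=0$, then $b_{i+1}-b_i\le u_{i+1}-u_i\le v_{i+1}-v_i$. Otherwise, moving the rung $\tau=x_i$ of an optimal ladder up one step cannot help, so
$$
(\tau^+-x_{i+1})(\Phi_{i+1}-\Phi_i)\le\frac{\Delta_\tau}m+L(x_{i+1}^n-x_i^n)\le\frac{H_{i+1}\,(v(\bar t\,)+L)}m .
$$
This gives $b_{i+1}-b_i\le2(v(\bar t\,)+L)/(\delta m)$.

**The limit.** On each $[0,b]$ with $b<1$, the linear interpolants of $(b_i)$ are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges locally uniformly to a continuous $\beta$ with $0\le\beta\le v+\theta L/\delta$.

On each such interval, (10) and the Lipschitz bound on $v$ give $b_i-b_{i-1}\ge c\,(v_i-v_{i-1})$, with $c>0$ independent of $m$. Hence $\beta$ is strictly increasing. Summation by parts shows that the interpolants of $(\Phi_i)$ converge locally uniformly to the function $\Phi$ of (1).

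The $\delta$-separated subsets of $[0,\bar t\,]$, listed in increasing order, form a finite disjoint union of compact Euclidean sets. Along a further subsequence, the laws of the ladders converge weakly on this space. A rung at $0$ affects none of $G$, $\psi$ and $N$, so we discard it in the limit.

The grid objectives, extended by interpolation, converge uniformly on this space to the continuous function $G$. Thus $\mathbb E\,G(T)$ is the limit of the grid maxima. Every fixed ladder $T'$ can be approximated by grid ladders, so $\mathbb E\,G(T)\ge G(T')$. It follows that $T$ almost surely maximizes $G$.

Finally, $\Pr(t\in T)=0$ for all but countably many $t\in(0,1)$. At each such $t$, the bounded functions $\Phi(\lfloor t\rfloor_T)$ and $|T\cap(t,1)|$ are almost surely continuous in $T$, so (9) converges to (5). Right-continuity extends (5) to every $t$. ∎

## Appendix B. Proof of Theorem 1

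Existence follows from Lemmas 6 and 7 with $\theta=0$. Now take any equilibrium.

**No pooling.** Suppose $\beta=b$ on an interval, and take a type in it whose value exceeds $b$. Bidding $b+\eta$ wins all ties at $b$, a gain that stays bounded away from zero as $\eta\to0$. For small $\eta$, any other new win is also profitable. On previous wins, the price changes only if $S$ meets $(b,b+\eta]$, and the probability of this tends to zero. The deviation is profitable, so $\beta$ is strictly increasing.

**No jumps.** Suppose $b_-=\beta(t-)<b_+=\beta(t+)$ for some $t\in(0,1)$. Note that $b_+\le v(t)$. We claim that, for $t'<t$ close enough to $t$, no optimal $S$ meets $(\beta(t'),b_+)$.

Otherwise, let $s$ be the largest element of $S$ in that interval. Let $Z$ be the event that $t_{(1)}>t$ and $S\cap[b_+,\beta(t_{(1)})]=\emptyset$. Deleting $s$ saves at least $L(t')^n$ and costs at most $b_+\bigl(n(t-t')+\Pr Z\bigr)$. For $t'$ close to $t$, optimality therefore gives
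$$
\Pr Z\ge z:=Lt^n/(2b_+)>0 .
$$

Now replace $s$ by $b_+$. On $Z\cap\{t_{(2)}<t\}$, which has probability at least $t^{n-1}z$, the price rises by at least $b_+-\max\{s,b_-\}$. The seller can lose only when the highest real bid lies in $[s,b_+)$.

- If $s>b_-$, this event has probability zero.
- If $s\le b_-$, the expected loss is at most $(b_++L)\,n(t-t')$, which is below $(b_+-b_-)t^{n-1}z$ for $t'$ close to $t$.

Either way the replacement is profitable, which proves the claim.

Take $y\in(t',t)$ with $v(y)>b_-$. By the claim, type $y$ can raise his bid to $b_-$ without changing the price on any previous win. He also gains profitable wins with positive probability, a contradiction. Thus $\beta$ is continuous on $(0,1)$. Setting $\beta(0)=\beta(0+)$ changes no payoff, and Sections 4.1 and 4.2 now apply.

**Parts 1 and 2.** By (6), $\beta\ge\beta^{\rm FP}$, and in particular $\beta(0)=v(0)$. Since $\Phi\le nv$ and $(1-t)v(t)\to0$, inequality (4) keeps all rungs below some $\bar t<1$. Above $\bar t$, the function $\psi$ is constant, so $\beta=v$ by (6).

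Strict monotonicity gives efficiency, and (5) says that each type makes its second-price expected payment. The expected price is therefore $\mathbb E[V_2]$.

**Part 3.** The jump of $\psi$ at $t$ is $\mathbb E[\Delta_t\mathbf 1\{t\in T\}]$. Since $\psi$ is continuous and $\Delta_t>0$, we have $\Pr(t\in T)=0$ for every $t$.

If $T=\emptyset$ almost surely, then $\beta=v$ by (6). For $L<L^*$, some single rung then has $G>0$, a contradiction. Hence $\Lambda>0$ when $L<L^*$.

Let $L>L^*$, and put $\pi(t)=\Pr(T\cap(0,t]\ne\emptyset)$. This function is continuous, with $\pi(0)=0$. By (1), (5) and $\beta\le v$,
$$
\Phi(t)\le\int_0^tH\,dv+\psi(t)\le\frac{L^*t^n}{1-t}+\pi(t)\Phi(t).
$$
If $T$ is nonempty with positive probability, then with positive probability its lowest rung $\tau$ has $\pi(\tau)<1-L^*/L$. For this rung, $(1-\tau)\Phi(\tau)<L\tau^n$, contradicting (4). So $T=\emptyset$ almost surely and $\beta=v$. ∎

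## Appendix C. Proof of Theorem 2

**Part 1.** The seller can always use the empty ladder, so
$$
\mathrm{Rev}\ge\mathbb E[\beta(t_{(2)})]\ge\mathbb E[\beta^{\rm FP}(t_{(2)})].
$$
The number $\beta^{\rm FP}(t)$ is the expected maximum of $n-1$ independent values conditioned to lie below $v(t)$. Given $t_{(2)}=t$, the value $V_3$ is the maximum of $n-2$ such values, or $v(0)$ if $n=2$. The last expectation is therefore at least $\mathbb E[V_3]$.

**Part 2.** Fix $n$. For small $q>0$, take
$$
v(t)=q^3t+\frac{\max\{t-1+q,\,0\}}q,\qquad L=q^{3/2}.
$$
The density is positive and piecewise constant on a bounded interval, and $\mathbb E[V_2]=\Theta(q^2)$.

In any equilibrium, (4) and $\Phi\le Hv$ give $nv(\tau)\ge L\tau$ at every rung. Once $nq^3<L$, all rungs therefore exceed $1-q$. If the ladder were almost surely nonempty, then $\Lambda\ge L(1-q)^n>\mathbb E[V_2]$ for small $q$, contradicting part 1.

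The empty ladder is thus optimal. Consequently $\mathrm{Rev}=\mathbb E[\beta(t_{(2)})]$, and no single rung is profitable, so $(1-t)\Phi(t)\le L$ for all $t$. We have $\beta\le q^3$ on $[0,1-q]$. For $t>1-q$,
$$
\beta(t)\le q^3+\frac{\Phi(t)}{H(1-q)}\le q^3+\frac{L}{(1-t)H(1-q)} .
$$
The density of $t_{(2)}$ is at most $n(n-1)(1-t)$. Hence
$$
\mathrm{Rev}\le q^3+\frac{n(n-1)Lq}{H(1-q)}=O(q^{5/2}).
$$
As $q\to0$, both $\mathrm{Rev}/\mathbb E[V_2]$ and $\mathbb E[V_2]/L$ tend to zero. ∎

## Appendix D. Proof of Lemma 8

Take $0=a_0<a_1<\dots<a_k<1$, and write $\ell_j=a_j-a_{j-1}$ and $M_j=\Phi(a_j)-\Phi(a_{j-1})$. Consider the following random deviation by the seller. Put rungs at $a_1,\dots,a_k$. Inside $(a_{j-1},a_j)$, add a lattice of mesh $d_j$ with a uniformly random shift.

The expected forfeits from that lattice are at most $La_j^n\ell_j/d_j$. By Fubini's theorem,
$$
\int_{a_{j-1}}^{a_j}\bigl[\Phi(t)-\Phi(\lfloor t\rfloor_T)\bigr]dt
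=\int_{a_{j-1}}^{a_j}(\text{distance from }x\text{ up to the next rung})\,d\Phi(x),
$$
and the expectation of this is at most $d_jM_j/2$. Optimizing each $d_j$ gives
$$
\Gamma+\Lambda\le\sum_{j=1}^k\sqrt{2La_j^n\ell_jM_j}+kL+\int_{a_k}^1\Phi . \tag{11}
$$

Fix $r\ge1$ and a partition of $[0,1-2^{-r}]$. Extend it by the points $1-2^{-i}$, $i>r$, stopping when $2^{-i(1-\gamma)}\le L$. Uniformly in $L$, we have $\Phi(t)\le nv(t)=O((1-t)^{-\gamma})$. The added intervals therefore contribute $O(2^{-r(1-\gamma)/2}\sqrt L)$ to the sum in (11), and the last two terms of (11) are $O(L\log(1/L))$. In particular, $\Gamma+\Lambda=O(\sqrt L)$.

Next, suppose $\beta(t)\ge\beta^{\rm FP}(t)+2\eta$ at some $t\le b<1$. By monotonicity, $\beta\ge\beta^{\rm FP}+\eta$ on $[t,t+h]$, where $h>0$ depends on $\eta$ and $b$ but not on $L$. Then (7) gives $\Gamma\ge\eta h^n$, which is impossible for small $L$. So $\beta\to\beta^{\rm FP}$ uniformly on $[0,b]$. The limits of $\Phi$ and $\psi'$ follow from (1) and (6).

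Return to (11). On the fixed partition, $M_j\to\int_{a_{j-1}}^{a_j}\varphi$ as $L\to0$. Take this limit, then refine the partition, and finally let $r\to\infty$. Since $\varphi$ is continuous on $[0,1)$,
$$
\limsup_{L\to0}\frac{\Gamma+\Lambda}{\sqrt L}\le\int_0^1\sqrt{2t^n\varphi(t)}\,dt=2\kappa. \qquad ∎
$$

## Appendix E. Proof of Lemma 9

**A variance identity.** Let $Y(t)=\Phi(\lfloor t\rfloor_T)$. This random step function has mean $\psi$ and jumps by $\Delta_\tau$ at each rung. Hence, for every measurable $h\ge0$,
$$
\mathbb E\sum_{\tau\in T}h(\tau)\Delta_\tau=\int_0^1h\,d\psi. \tag{12}
$$
Telescoping gives $Y(t)^2=\sum_{\tau\le t}\bigl(2\Phi(\tau)\Delta_\tau-\Delta_\tau^2\bigr)$. The bidders' condition (6) makes $\psi$ continuously differentiable, so $\psi(t)^2=2\int_0^t\psi\,d\psi$. Therefore
$$
\operatorname{Var}Y(t)=2\int_0^t(\Phi-\psi)\,d\psi-\mathbb E\sum_{\tau\le t}\Delta_\tau^2. \tag{13}
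$$

**The variance is negligible.** Fix $b<1$. Every optimal ladder has $\int_0^1(\Phi-Y)\le\Gamma+\Lambda$. For $\eta\le t\le b$, monotonicity gives
$$
Y(t)\ge\frac1\eta\int_{t-\eta}^tY\ge\Phi(t-\eta)-\frac{\Gamma+\Lambda}\eta .
$$
For $t<\eta$, we have $\Phi(t)-Y(t)\le\Phi(\eta)$. Apply Lemma 8, letting first $L\to0$ and then $\eta\to0$. This shows that $\sup_{[0,b]}(\Phi-Y)\to0$, uniformly over optimal ladders. Hence
$$
\int_0^b\operatorname{Var}Y\,dt\le\mathbb E\int_0^b(\Phi-Y)^2\,dt\le o(1)\,\Gamma=o(\sqrt L). \tag{14}
$$

**The product bound.** Fix a continuously differentiable $w\ge0$ with compact support in $(0,1)$ and $2w\varphi<1$. By Lemma 8, $2w\psi'\le1$ for small $L$. Integrate $w$ against the differential of (13), integrate by parts, and apply (14):
$$
\mathbb E\sum_\tau w(\tau)\Delta_\tau^2
=\int_0^12w\psi'\,(\Phi-\psi)\,dt+\int_0^1w'\operatorname{Var}Y\,dt
\le\Gamma+o(\sqrt L).
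$$
Since $\Lambda=\mathbb E\sum_\tau L\tau^n$, the Cauchy–Schwarz inequality and (12) give
$$
\bigl(\Gamma+o(\sqrt L)\bigr)\Lambda
\ge L\Bigl(\mathbb E\sum_\tau\sqrt{w(\tau)\tau^n}\,\Delta_\tau\Bigr)^2
=L\Bigl(\int_0^1\sqrt{w(t)t^n}\,\psi'(t)\,dt\Bigr)^2 .
$$
As $\Lambda=O(\sqrt L)$, it follows that
$$
\liminf_{L\to0}\frac{\Gamma\Lambda}L\ge\Bigl(\int_0^1\sqrt{w(t)t^n}\,\varphi(t)\,dt\Bigr)^2 .
$$
The function $\varphi$ is positive and continuous on $(0,1)$, so admissible weights can be chosen to converge pointwise to $1/(2\varphi)$. By dominated convergence, the right side then tends to $\kappa^2$. ∎

## Appendix F. Proof of Proposition 5

Let $k$ be the integer part of $v(0)/L$. Since $\beta(0)=v(0)$ and $\beta\le v$, we have $\Phi(t)\le Ct^n$ on $[0,1/2]$, with $C$ independent of $L$.

Call a ladder *lean* if $(\tau^+-\tau)\Delta_\tau\ge L\tau^n/2$ at every rung. For fixed $\eta\in(0,1/2)$, we count the rungs of a lean ladder in three regions.

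- In $(0,\eta]$, the gaps are at least $L/(2C)$, so there are at most $2C\eta/L+1$ rungs.
- In $(\eta,1-\eta]$, Cauchy–Schwarz gives $\sum\sqrt{(\tau^+-\tau)\Delta_\tau}\le\sqrt{nv(1-\eta)}$, so there are $O_\eta(L^{-1/2})$ rungs.
- In $(1-\eta,1)$, summing the defining inequality bounds the count by $2^{n+1}L^{-1}\int_{1-\eta}^1nv$.

Choosing $\eta$ small and then $L$ small, every lean ladder has at most $k/2$ rungs. This includes the equilibrium ladders, by (4).

With at most $k$ rungs, forfeits never exceed $v(0)$, while the price is at least $v(0)$. The new option is then worthless. The same holds whenever a deviating bidder wins, so the bidders' incentives are unchanged.

It remains to consider a deviation to a ladder $T$ with more than $k$ rungs, using the option optimally. Let $T'$ consist of its highest $k$ rungs, and let $x=\min T'$. When $t_{(1)}\ge x$, the two ladders pay the same. When $t_{(1)}<x$, the ladder $T$ pays at most $\beta(t_{(1)})-kL$, whether or not the seller sells, and $T'$ pays $\beta(t_{(2)})-kL$. The deviation thus earns at most
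$$
\min\Bigl\{\mathbb E[\beta(t_{(1)})]-kLx^n,\ \ \Pi(T')+\int_0^x\Phi\Bigr\}.
$$
We have $\mathrm{Rev}=\mathbb E[\beta(t_{(1)})]-O(\sqrt L)$ by Lemma 8, and $kL\to v(0)>0$. By the first bound, a profitable deviation must have $x^n=O(\sqrt L)$.

Now delete from $T'$, one at a time, rungs that violate leanness, until the ladder is lean. This takes at least $k/2$ deletions, and each raises $\Pi$ by at least $Lx^n/2$. Hence $\Pi(T')\le\mathrm{Rev}-kLx^n/4$. The second bound is then at most
$$
\mathrm{Rev}-kLx^n/4+Cx^{n+1},
$$
which is below $\mathrm{Rev}$ for small $L$. No deviation is profitable. ∎
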